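# Non-causal equations for independent copies of a Gaussian Markov field

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Dependence on a lattice is usually modelled in one of two ways. One may write simultaneous equations driven by independent innovations [Whittle, 1954], or prescribe the conditional law of each site given its neighbours [Besag, 1974]. For Gaussian time series, the two descriptions are equivalent. From dimension two on, some Gaussian Markov fields solve no scalar linear equation of finite range [Guyon, 1995].

Non-causal random fields [Doukhan and Truquet, 2007] extend the first description to nonlinear equations and to vector states. They are used in [Garnier and Langhendries, 2020] to model bidirectional recurrent networks and to obtain deviation bounds for them. Those bounds assume that the data solve such an equation, so it matters which laws do.

Independent copies of a solution, stacked as channels, again form a solution. We ask about the converse: *can $N$ independent copies of a field solve a non-causal equation when one copy cannot, and for which $N$?* This never happens for causal equations. For non-causal ones it does, and the answer is governed by the Radon–Hurwitz numbers. For example, $N$ copies of the massive free field solve an equation on $\mathbb Z^2$, $\mathbb Z^3$ or $\mathbb Z^4$ exactly when $N$ is a multiple of $2$, $4$ or $8$ respectively. The negative statements hold for every finite range, every law of additive innovations, and networks of every depth and width with the usual activations.

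Section 2 describes the model and Section 3 states the results. Section 4 reduces nonlinear equations to linear ones. Section 5 constructs equations, and Section 6 gives the topological obstruction. Three technical proofs are in the appendix.

## 2 Model

### 2.1 Non-causal equations

#### 2.1.1 Hypotheses

Let $\mathcal B\subset\mathbb Z^\kappa$ be a finite set containing $0$, and let $f:(\mathbb R^N)^{\mathcal B}\to\mathbb R^N$ be Lipschitz. We consider
$$\forall t\in\mathbb Z^\kappa,\qquad X_t=f\big((X_{t+s})_{s\in\mathcal B}\big)+\varepsilon_t, \tag{1}$$
where the $\varepsilon_t$ are i.i.d. vectors with an arbitrary law. We write $(Tx)_t=x_t-f((x_{t+s})_{s\in\mathcal B})$ and $\ell^2=\ell^2(\mathbb Z^\kappa,\mathbb R^N)$.

**Stability hypothesis (H₁).** There is $c>0$ such that $\|Tx-Tx'\|_2\ge c\|x-x'\|_2$ for all $x,x'\in\ell^2$.

By Minkowski's inequality, (H₁) follows from the pointwise form of the contraction hypothesis of [Garnier and Langhendries, 2020]:
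$$|f(y)-f(y')|\le\sum_{s\in\mathcal B}\lambda_s|y_s-y'_s|,\qquad \rho=\sum_{s\in\mathcal B}\lambda_s<1. \tag{2}$$

**Network hypothesis (H₂).** The limit $f_\infty(y)=\lim_{L\to\infty}f(Ly)/L$ exists for every $y$. Moreover, there are finitely many hyperplanes through $0$ such that $f_\infty$ is linear on each component of their complement.

**Definition 1.** A stationary field is *representable* if it solves (1) for some $\mathcal B$, some i.i.d. innovations, and some $f$ satisfying (H₁) and (H₂).

#### 2.1.2 Examples

Hypothesis (H₂) makes sense for any Lipschitz map between Euclidean spaces, and it is preserved by sums and compositions. It holds for:

- affine maps;
- bounded maps, such as sigmoid, tanh and softmax;
- coordinatewise activations $\sigma$ such that $\sigma(y)/y$ has limits at $\pm\infty$, such as ReLU, softplus and GELU.

It therefore holds for every finite network built from these layers. This includes the autoregression of [Garnier and Langhendries, 2020], and their bidirectional network with each activation that they list.

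### 2.2 Gaussian fields

A Laurent polynomial $M(z)=\sum_sM_sz^s$ with real matrix coefficients acts on fields by $(Mx)_t=\sum_sM_sx_{t+s}$. Its adjoint on $\ell^2$ is $M^\#(z)=M(z^{-1})^{\mathsf T}$.

A centred stationary Gaussian field is *regular* if its covariance operator is bounded and invertible on $\ell^2$. The inverse $Q$ is its *precision*. A scalar regular field is *Markov* if its precision is a Laurent polynomial $q$. Equivalently, $q=q^\#$ is positive on the torus $\{|z_j|=1\}$, and the field has spectral density $1/q$.

**Definition 2.** $\mathcal N(q)$ is the set of $N\ge1$ for which the field with precision $qI_N$, made of $N$ independent copies, is representable.

This set is closed under addition. We use the following examples, where $m>0$, $r\ge0$, $c_j=(z_j+z_j^{-1})/2$ and $d_j=(z_j-z_j^{-1})/2$.

- The *free field*: $q_{\rm F}=m^2+2\sum_j(1-c_j)$.
- The *Wilson field*: $q_{\rm W}=\big(m+r\sum_j(1-c_j)\big)^2-\sum_jd_j^2$. On the torus, $c_j=\cos\theta_j$ and $-d_j^2=\sin^2\theta_j$.
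- *Ferromagnetic fields*: $q_s\le0$ for $s\ne0$, and $\{s:q_s\neq0\}$ spans $\mathbb R^\kappa$. The free field is ferromagnetic, and so is the Wilson field with $r=0$.

**Remark 1.** Suppose that (1) is causal: $f$ reads only lexicographically earlier sites, and $\varepsilon_t$ is independent of all earlier values of $X$. Then $f$ is, up to a constant, the conditional mean given the past. For independent Gaussian copies, this mean is linear and is computed copy by copy. Hence one copy already solves a causal equation, and $N$ plays no role.

## 3 Main result

### 3.1 Statement

The one-dimensional case is classical.

**Theorem 1 (Fejér–Riesz).** *If $\kappa=1$, then $q=p^\#p$ for a real polynomial $p$. Hence $\mathcal N(q)$ contains every $N\ge1$.*

Let $\varphi(n)$ be the number of $k\in\{1,\dots,n\}$ congruent to $0,1,2$ or $4$ modulo $8$. Set $\nu(\kappa)=2^{\varphi(\kappa+6)-3}$, so that $\nu(\kappa+8)=16\,\nu(\kappa)$ and:

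| $\kappa$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\nu(\kappa)$ | 1 | 2 | 4 | 8 | 8 | 16 | 16 | 16 |

**Theorem 2.**

1. *If $q$ is ferromagnetic, every $N\in\mathcal N(q)$ is a multiple of $\nu(\kappa)$.*
2. *For all $\kappa$, $m$ and $r$, the set $\mathcal N(q_{\rm W})$ consists exactly of the multiples of $\nu(\kappa)$.*
3. *The set $\mathcal N(q_{\rm F})$ contains the multiples of $2^{\kappa-1}$. If $\kappa\le4$, it contains nothing else.*

*The equations in points 2 and 3 can be chosen linear and nearest-neighbour. They can be chosen to satisfy (2) when $m>\kappa$ and when $m^2\ge2\kappa^{3/2}$, respectively.*

Taking $r=0$ in point 2 shows that point 1 is optimal in every dimension. An exponential obstruction remains without any sign condition.

**Theorem 3.**

1. *A scalar regular Gaussian field is Markov if and only if some finite number of independent copies of it is representable.*
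2. *Fix $R\ge1$. For Lebesgue-almost every Markov precision $q$ supported in $[-R,R]^\kappa$, every $N\in\mathcal N(q)$ is a multiple of $2^{\lfloor\kappa/2\rfloor}$.*

All these divisibility conditions persist if any number of independent white noise channels is appended to the $N$ copies. They apply to nonlinear equations because of the following result.

**Theorem 4 (Linearization).** *Let a regular Gaussian field $X$ with values in $\mathbb R^N$ solve (1), under (H₁) and (H₂). Then $f_\infty$ has a linear piece $y\mapsto\sum_{s\in\mathcal B}A_sy_s$ such that the vectors*
$$X_t-\sum_{s\in\mathcal B}A_sX_{t+s}$$
*are i.i.d. and nondegenerate. If $f$ satisfies (2), then $\|A_s\|_{\rm op}\le\lambda_s$.*

We do not determine $\mathcal N(q_{\rm F})$ for $\kappa\ge5$, where Theorem 2 leaves a gap between $\nu(\kappa)$ and $2^{\kappa-1}$. We also do not know whether (H₂), or the additivity of the noise, can be removed.

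### 3.2 Comparison with other factorization results

On a finite graph, every conditional Gaussian model is a simultaneous one, but sparsity may be lost [Ver Hoef et al., 2018]. On $\mathbb Z^2$, the scalar fields with a stable causal linear equation on a given rectangle are characterized in [Geronimo and Woerdeman, 2004]. The closest general result is the following one.

**Theorem 5 ([Dritschel, 2004]).** *A strictly positive trigonometric polynomial in $\kappa$ variables is a finite sum of squared moduli of polynomials.*

The number $\nu(\kappa)$ is known from a problem in linear algebra.

**Theorem 6 ([Adams et al., 1965]).** *There is a $\kappa$-dimensional space of real symmetric $N\times N$ matrices whose nonzero elements are invertible if and only if $\nu(\kappa)$ divides $N$.*

Our problem differs from these in three ways.

- Theorem 5 gives a rectangular factor. An equation has as many innovations as unknowns, so it needs a square one.
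- In the continuum, a polynomial factor of $(m^2-\Delta)I_N$ has degree one, which leads directly to Theorem 6. On the lattice, high degree terms can cancel, so factors of every range must be excluded.
- Our equations may be nonlinear and their innovations non-Gaussian.

The new statements are the necessary conditions and Theorem 4. The matrices of Section 5 are versions of the lattice Dirac operators of [Wilson, 1977] and [Becher and Joos, 1982]. Their use to turn a field into white noise is the idea of a local Nicolai map [Nicolai, 1980, Parisi and Sourlas, 1982]. Lemma 6 is a known continuous form of Theorem 6; compare [Friedland et al., 1984]. Odd maps and real projective spaces have been used to study sums of squares and Witt groups in [Dai et al., 1980, Karoubi et al., 2016].

## 4 Linearization of the equation

### 4.1 Hint

We look at very large values of the field. Their cost is quadratic, because $X$ is Gaussian. It is also a sum over sites, because the innovations are independent. We compare the two costs on configurations where all sites use the same linear piece of $f_\infty$.

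### 4.2 Comparison of the two costs

Throughout this section, $X$ satisfies the assumptions of Theorem 4 and has precision $Q$. Let $\mathcal E(x)=\frac12\langle x,Qx\rangle$, and define $T_\infty$ like $T$, with $f_\infty$ in place of $f$. Each map $x\mapsto T(Lx)/L$ satisfies (H₁) with the same $c$. By dominated convergence, so does $T_\infty$.

**Lemma 1.** *There is a lower semicontinuous $V:\mathbb R^N\to[0,\infty]$ with $V(0)=0$ such that, for every finitely supported $x$,*
$$\mathcal E(x)=\sum_tV\big((T_\infty x)_t\big). \tag{3}$$

The proof is in Appendix A.

**Lemma 2.** *There is a linear piece $(A_s)$ of $f_\infty$ such that $M(z)=I-\sum_sA_sz^s$ has the following properties. It is invertible on the torus. For every cube $\Lambda$, there are real symmetric matrices $D_t$ with*
$$\forall a,b\in\Lambda,\qquad Q_{a,b}=\sum_tM_{a-t}^{\mathsf T}D_tM_{b-t}. \tag{4}$$

*Proof.* Order the coordinates $(t,i)\in\mathbb Z^\kappa\times\{1,\dots,N\}$ lexicographically. This order is invariant under translations in $t$. Call a vector *steep* if its coordinates are positive and each exceeds $K$ times every earlier one.

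Choose $K$ so large that, on steep vectors, each linear form defining a hyperplane of (H₂) has the sign of its last nonzero coefficient. All steep vectors of $(\mathbb R^N)^{\mathcal B}$ then lie in one component. Let $(A_s)$ be the linear piece on that component.

Fix $\Lambda$, and put $S=\Lambda-\mathcal B$ and $\Gamma=S+\mathcal B$. Let $O$ be the nonempty open set of steep vectors in $(\mathbb R^N)^\Gamma$, extended by zero outside $\Gamma$. For $x\in O$ and $t\in S$, we have $(T_\infty x)_t=(Mx)_t$. Hence, if $h$ is supported in $\Lambda$ and $x,x+h\in O$,
$$T_\infty(x+h)-T_\infty x=Mh,$$
both sides being zero outside $S$. By (H₁) and homogeneity, $\|Mh\|_2\ge c\|h\|_2$. Since $\Lambda$ is arbitrary, $M(z)$ is invertible on the torus. In particular $M(1)$ is invertible, so each map $x\mapsto(Mx)_t$ is onto.

Let $O_1$ be a nonempty open set with compact closure in $O$. Let $\xi$ be a random vector whose density is smooth and compactly supported in $O_1$. Fix $t\in S$. By (3), $V$ is bounded on the open set $\{(Mx)_t:x\in O_1\}$. The vector $(M\xi)_t$ has a smooth density with compact support in that set. Therefore
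$$V_t(v)=\mathbb E\,V\big((M\xi)_t+v\big)$$
is smooth near $0$. For small $h$ supported in $\Lambda$, equation (3) gives
$$\mathbb E\big[\mathcal E(\xi+h)-\mathcal E(\xi)\big]=\sum_{t\in S}\big[V_t((Mh)_t)-V_t(0)\big].$$
Taking Hessians at $h=0$ yields (4), with $D_t=\nabla^2V_t(0)$ on $S$ and $D_t=0$ elsewhere. ∎

The matrices $D_t$ could a priori depend on $t$ and on $\Lambda$. Stationarity rules this out away from the boundary.

**Lemma 3.** *There is a constant real symmetric matrix $D$ such that $Q=M^\#DM$.*

The proof is in Appendix B.

### 4.3 Conclusion

*Proof of Theorem 4.* The operator $M$ is invertible on $\ell^2$ and $Q$ is positive definite, so $D$ is positive definite. The Gaussian field $MX$ has covariance operator $MQ^{-1}M^\#=D^{-1}$. It is therefore i.i.d. and nondegenerate. Finally, (2) passes to $f_\infty$, hence to its linear pieces. ∎

**Corollary 1.** *A regular Gaussian field with precision $Q$ is representable if and only if $Q=P^\#P$ for a square real matrix Laurent polynomial $P$.*

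*Proof.* If the field is representable, take $P=D^{1/2}M$. Conversely, if $Q=P^\#P$, then $P$ is invertible on $\ell^2$ and $\varepsilon=PX$ is a standard white noise. The map $f(y)=y_0-\sum_sP_sy_s$ satisfies (H₁) and (H₂). ∎

**Remark 2.** The function $P^{-1}$ is analytic near the torus, so its coefficients decay exponentially. Thus $X=P^{-1}\varepsilon$ is the only stationary integrable solution of this equation.

## 5 Construction of equations

### 5.1 Sums of squares

**Lemma 4.** *If $q=\sum_{j=1}^kp_j^\#p_j$ with real Laurent polynomials $p_j$, then $2^{k-1}\in\mathcal N(q)$.*

*Proof.* Suppose that $P^\#P=PP^\#=q'I_n$, and let $p$ be scalar. The matrix
$$\widetilde P=\begin{pmatrix}P&-p^\#I_n\\ pI_n&P^\#\end{pmatrix}$$
satisfies $\widetilde P^\#\widetilde P=\widetilde P\widetilde P^\#=(q'+p^\#p)I_{2n}$. Start from $P=p_1$, iterate, and apply Corollary 1. ∎

### 5.2 The free field

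Choose $\alpha>1$ with $\alpha-\alpha^{-1}=m/\sqrt\kappa$, and put $p_j=\alpha-\alpha^{-1}z_j$. Then $q_{\rm F}=\sum_{j=1}^\kappa p_j^\#p_j$, so $2^{\kappa-1}\in\mathcal N(q_{\rm F})$. In the plane, two independent free fields $X,X'$ solve
$$\begin{aligned}\alpha(X_t-X'_t)&=\alpha^{-1}(X_{t+e_1}-X'_{t-e_2})+\varepsilon_t,\\ \alpha(X_t+X'_t)&=\alpha^{-1}(X_{t+e_2}+X'_{t-e_1})+\varepsilon'_t.\end{aligned}$$

In any dimension, the recursion gives $P_0^{\mathsf T}P_0=\kappa\alpha^2I$. There are at most $2\kappa$ other coefficients, each of norm at most $\alpha^{-1}$. Multiplying the equation by $P_0^{-1}$, we get
$$\rho\le 2\sqrt\kappa/\alpha^2<2\kappa^{3/2}/m^2.$$
Hence (2) holds when $m^2\ge2\kappa^{3/2}$.

### 5.3 The Wilson field

The Clifford algebra with $\kappa$ anticommuting generators of square $+1$ has a real module of dimension $\nu(\kappa)$ [Atiyah et al., 1964]. For an invariant scalar product, the generators act by symmetric orthogonal matrices $\gamma_1,\dots,\gamma_\kappa$. Set
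$$P=\Big(m+r\sum_j(1-c_j)\Big)I+\sum_jd_j\gamma_j.$$
Since $c_j^\#=c_j$ and $d_j^\#=-d_j$, we get $P^\#P=q_{\rm W}I$. Hence $\nu(\kappa)\in\mathcal N(q_{\rm W})$.

Here $P_0=(m+r\kappa)I$, and the other $2\kappa$ coefficients have norm at most $(1+r)/2$. After division by $m+r\kappa$, the equation satisfies (2) when $m>\kappa$.

## 6 Obstruction on the number of copies

The polynomial $q$ has no zero on the torus, but it has zeros in $Y=(\mathbb C\setminus\{0\})^\kappa$. Let $Z$ be its zero set in $Y$, and $Z^\circ$ the set of zeros where $\nabla q\ne0$. The involution
$$\tau(z)=(1/\bar z_1,\dots,1/\bar z_\kappa)$$
preserves both sets, since $q(\tau z)=\overline{q(z)}$.

### 6.1 Kernels of a factor

The next lemma is a Hermitian variant of the exactness of matrix factorizations [Eisenbud, 1980]. The block $I_k$ accounts for additional white noise channels.

**Lemma 5.** *Suppose that $P^\#P=qI_N\oplus I_k$, with $P$ square and $k\ge0$. Then there is a continuous map $\Sigma$ from $Z^\circ$ to the Hermitian $N\times N$ matrices such that*
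$$\Sigma(z)^2=I_N,\qquad \Sigma(\tau z)=-\Sigma(z).$$
*The matrix $\Sigma(z)$ is real when $z$ is real.*

*Proof.* Since $P$ has real coefficients, $P^\#(z)=P(\tau z)^*$. For $z\in Z^\circ$, let $E_z=\ker P(z)$. It is contained in $\ker(P^\#P)(z)=\mathbb C^N\oplus0$, which we identify with $\mathbb C^N$. The nullity of a product is at most the sum of the nullities, so
$$\dim E_z+\dim E_{\tau z}\ge N.$$

Choose $j$ with $\partial_jq(z)\ne0$. For $v\in E_z$ and $w\in E_{\tau z}$, differentiating the factorization gives
$$\partial_jq(z)\,w^*v=w^*\,\partial_jP^\#(z)\,P(z)v+\big(P(\tau z)w\big)^*\,\partial_jP(z)\,v=0.$$
Hence $E_{\tau z}$ is the orthogonal complement of $E_z$ in $\mathbb C^N$.

The two dimensions are upper semicontinuous in $z$ and have constant sum, so they are locally constant. The orthogonal projection $\Pi_z$ onto $E_z$ is therefore continuous. It is real when $z$ is real. Take $\Sigma(z)=2\Pi_z-I_N$. ∎

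**Lemma 6.** *Let $\Sigma$ be a continuous map from the sphere $\mathbb S^{\kappa-1}$ to the Hermitian $N\times N$ matrices, with $\Sigma^2=I_N$ and $\Sigma(-\omega)=-\Sigma(\omega)$. Then $2^{\lfloor\kappa/2\rfloor}$ divides $N$. If $\Sigma$ is real, then $\nu(\kappa)$ divides $N$.*

We recall the proof in Appendix C.

**Definition 3.** An *odd sphere* for $q$ is a continuous map $g:\mathbb S^{\kappa-1}\to Z^\circ$ such that $g(-\omega)=\tau g(\omega)$.

**Corollary 2.** *Suppose that the field with precision $qI_N\oplus I_k$ is representable. If $q$ has an odd sphere, then $2^{\lfloor\kappa/2\rfloor}$ divides $N$. If it has a real-valued one, then $\nu(\kappa)$ divides $N$.*

*Proof.* Corollary 1 and Lemma 5 provide $\Sigma$. Apply Lemma 6 to $\Sigma\circ g$. ∎

### 6.2 Existence of odd spheres

**Lemma 7.** *Ferromagnetic fields and Wilson fields have a real-valued odd sphere.*

*Proof.* Write $e^u=(e^{u_1},\dots,e^{u_\kappa})$, and fix $\omega\in\mathbb S^{\kappa-1}$. In the ferromagnetic case, consider
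$$\psi_\omega(\lambda)=q(e^{\lambda\omega})=q_0-\sum_{s\ne0}|q_s|\cosh(\lambda\,s\cdot\omega).$$
For the Wilson field, $q_{\rm W}(e^u)=a(u)^2-b(u)^2$, with
$$a(u)=m-r\sum_j(\cosh u_j-1),\qquad b(u)=\Big(\sum_j\sinh^2u_j\Big)^{1/2}.$$
In that case, consider $\psi_\omega(\lambda)=(a-b)(\lambda\omega)$.

In both cases, $\psi_\omega(0)>0$, $\psi'_\omega<0$ on $(0,\infty)$, and $\psi_\omega$ tends to $-\infty$. So $\psi_\omega$ has a unique positive zero $\lambda(\omega)$. This zero is even in $\omega$, and continuous by the implicit function theorem.

It is a simple zero of $\lambda\mapsto q(e^{\lambda\omega})$. For the Wilson field, this holds because $a+b=2b>0$ there. Hence $g(\omega)=e^{\lambda(\omega)\omega}$ is an odd sphere. ∎

**Lemma 8.** *Let $\kappa\ge2$ and $R\ge1$. Almost every real $q=q^\#$ supported in $[-R,R]^\kappa$ has an odd sphere.*

*Proof.* We use the Lefschetz theorem of [Goresky and MacPherson, 1988, Part II, §1.2], in the following form. Let $Y$ be a smooth connected complex algebraic variety of dimension $\kappa$, and $\pi:Y\to\mathbb{CP}^n$ an algebraic map with finite fibres. Then, for $H$ in a nonempty Zariski-open set of hyperplanes, the pair $(Y,\pi^{-1}H)$ is $(\kappa-1)$-connected.

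Take $\pi(z)=[1:(z^s+z^{-s})_s]$, where $s$ runs over the nonzero lattice points of $[-R,R]^\kappa$ up to sign. The coordinates include every $z_j+z_j^{-1}$, so the fibres are finite. Moreover $Z=\pi^{-1}H$, where $H$ is the hyperplane with coefficients $(q_s)$. The real points of a proper algebraic subset have measure zero. Thus $(Y,Z)$ is $(\kappa-1)$-connected for almost every $q$.

A Laurent polynomial has finitely many critical values. Varying $q_0$ and using Fubini's theorem, we also get $Z=Z^\circ$ for almost every $q$.

Fix $q$ with both properties. For $k=0,\dots,\kappa$, we construct a continuous map $g_k$ from the closed unit ball of $\mathbb R^k$ to $Y$. It will send the boundary into $Z$ and satisfy $g_k(-x)=\tau g_k(x)$.

Start with $g_0=(1,\dots,1)$. If $k\le\kappa-1$, then $g_k$ is homotopic, with its boundary fixed, to a map into $Z$. This homotopy defines $g_{k+1}$ on the upper half of the $(k+1)$-ball. It equals $g_k$ on the equatorial ball and sends the upper hemisphere into $Z$. Extend it to the lower half by $g_{k+1}(-x)=\tau g_{k+1}(x)$. The two definitions agree on the equatorial ball.

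The restriction of $g_\kappa$ to the boundary is an odd sphere. ∎

### 6.3 Proof of the main results

*Proof of Theorem 2.* Corollary 2 and Lemma 7 give point 1 and the necessity in point 2. They also give the necessity in point 3, since $\nu(\kappa)=2^{\kappa-1}$ for $\kappa\le4$. Sections 5.2 and 5.3 give the equations and the contraction bounds. Direct sums give all multiples. ∎

*Proof of Theorem 3.* If some number of copies is representable, then the precision is a Laurent polynomial by Corollary 1.

Conversely, Theorem 5 gives $q=\sum_j|a_j+ib_j|^2$ on the torus, where the polynomials $a_j,b_j$ have real coefficients. Averaging the values at $z$ and $\bar z$ gives $q=\sum_j(a_j^\#a_j+b_j^\#b_j)$. Lemma 4 then shows that $\mathcal N(q)$ is not empty.

Point 2 is trivial for $\kappa=1$. For $\kappa\ge2$, it follows from Corollary 2 and Lemma 8. ∎

## A Proof of Lemma 1

*Proof.* All large deviation principles below are finite-dimensional and have speed $L^2$, with $L\to\infty$. Numbered results refer to [Dembo and Zeitouni, 1998].

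Let $S$ be finite and $\Gamma=S+\mathcal B$. Let $C_\Gamma$ be the covariance matrix of $X_\Gamma$. The Gaussian vector $X_\Gamma/L$ has the good rate function
$$\tfrac12\langle y,C_\Gamma^{-1}y\rangle=\min\{\mathcal E(x):x\in\ell^2,\ x_\Gamma=y\}.$$
The map $f_\infty$ is continuous and positively homogeneous. By the contraction principle (Theorem 4.2.1), $(T_\infty X)_S/L$ has the good rate function
$$\mathcal E_S(e)=\min\{\mathcal E(x):x\in\ell^2,\ (T_\infty x)_S=e\},$$
with the convention $\min\emptyset=\infty$.

The maps $y\mapsto f(Ly)/L$ have a common Lipschitz constant, so they converge uniformly on the unit sphere. Hence, for every $\eta>0$, there is $C_\eta$ such that
$$|f(y)-f_\infty(y)|\le\eta|y|+C_\eta.$$
Since $\varepsilon=TX$ and $X_\Gamma$ has Gaussian tails, it follows that
$$\forall\delta>0,\qquad L^{-2}\ln\mathbb P\big(|\varepsilon_S-(T_\infty X)_S|>\delta L\big)\longrightarrow-\infty.$$
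By exponential equivalence (Theorem 4.2.13), $\varepsilon_S/L$ also has rate function $\mathcal E_S$.

Put $V=\mathcal E_{\{0\}}$. It is lower semicontinuous and $V(0)=0$. The innovations are i.i.d., rate functions add under independence (Exercise 4.2.7), and they are unique (Lemma 4.1.4). Therefore
$$\mathcal E_S(e)=\sum_{t\in S}V(e_t).$$

Now let $x$ be finitely supported. Then $e=T_\infty x$ is finitely supported too. Put $v=\sum_tV(e_t)$. For every cube $S$ containing the support of $e$, we have $v=\mathcal E_S(e_S)\le\mathcal E(x)$.

Choose a minimizer $x^S$ for each such cube. These vectors are bounded in $\ell^2$. As $S$ increases to $\mathbb Z^\kappa$, a subsequence converges weakly, hence coordinatewise, to some $x'$. Then $T_\infty x'=e$, and $\mathcal E(x')\le v$ by weak lower semicontinuity. Since $T_\infty$ satisfies (H₁), it is injective on $\ell^2$. Thus $x'=x$ and $\mathcal E(x)=v$. ∎

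## B Proof of Lemma 3

*Proof.* Let $\mathcal R=\mathcal B-\mathcal B$. For a field $(D_t)$ of $N\times N$ matrices, define
$$(\mathcal LD)_a=\Big(\sum_sM_s^{\mathsf T}D_{a-s}M_{s+u}\Big)_{u\in\mathcal R}.$$
This is a convolution operator of finite range. Its symbol at $\zeta\in(\mathbb C\setminus\{0\})^\kappa$ is the linear map
$$\mathcal L(\zeta):\ W\longmapsto\Big(\sum_s\zeta^{-s}M_s^{\mathsf T}WM_{s+u}\Big)_{u\in\mathcal R}.$$

We claim that $\mathcal L(\zeta)$ is injective for every $\zeta$. Suppose that $\mathcal L(\zeta)W=0$. Multiplying the component $u$ by $z^u$ and summing gives
$$M^\#(\zeta z)\,W\,M(z)=0\qquad\text{for all } z.$$
By Lemma 2, $\det M$ is not identically zero. So both outer factors are invertible for some $z$, and $W=0$.

The maximal minors $\Delta_j(\zeta)$ of $\mathcal L(\zeta)$ therefore have no common zero. By the Nullstellensatz, $\sum_jh_j\Delta_j=1$ for some Laurent polynomials $h_j$. Cramer's rule provides matrix Laurent polynomials $\mathcal K_j$ with $\mathcal K_j\mathcal L=\Delta_jI$. Thus $\mathcal K=\sum_jh_j\mathcal K_j$ is a left inverse of $\mathcal L$. It has finite range and depends only on $M$.

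Let $(D_t)$ be given by Lemma 2 for a cube $\Lambda$. By (4) and stationarity,
$$(\mathcal LD)_a=(Q_{0,u})_{u\in\mathcal R}\qquad\text{whenever } a+\mathcal R\subset\Lambda.$$
Apply $\mathcal K$. For $t$ farther than a fixed distance from the complement of $\Lambda$, we get
$$D_t=\mathcal K(1)\,(Q_{0,u})_{u\in\mathcal R}=:D.$$
This matrix depends on neither $t$ nor $\Lambda$. It is real and symmetric because $D_t$ is. Given $a$ and $b$, take $\Lambda$ large and centred at the origin in (4). Then $Q_{a,b}=\sum_tM_{a-t}^{\mathsf T}DM_{b-t}$, that is, $Q=M^\#DM$. ∎

## C Proof of Lemma 6

*Proof.* Let $\mathcal H$ be the tautological real line bundle on $\mathbb{RP}^n$. By [Adams, 1962, Theorems 7.3 and 7.4], the class $\mathcal H-1$ has order $2^{\varphi(n)}$ in real K-theory. Its complexification has order $2^{\lfloor n/2\rfloor}$ in complex K-theory.

The sum of $k$ copies of $\mathcal H$ is the quotient of $\mathbb S^n\times\mathbb R^k$ by $(\omega,v)\sim(-\omega,-v)$. An odd continuous map $G:\mathbb S^n\to GL_k(\mathbb R)$ trivializes it, through $(\omega,v)\mapsto G(\omega)v$. So such a map exists only if $2^{\varphi(n)}$ divides $k$. Likewise, an odd continuous map to $GL_k(\mathbb C)$ exists only if $2^{\lfloor n/2\rfloor}$ divides $k$.

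Extend $\Sigma$ to $\mathbb R^\kappa$ by positive homogeneity, so that $\Sigma(u)^2=|u|^2I_N$. The map $(u,v)\mapsto\Sigma(u)+ivI_N$ is odd and unitary on $\mathbb S^\kappa$. Hence $2^{\lfloor\kappa/2\rfloor}$ divides $N$.

Suppose now that $\Sigma$ is real. We use the tensor construction of [Adams et al., 1965]. For $v\in\mathbb R^7$, let $J(v)$ be left multiplication by the imaginary octonion $v$. It is a skew-symmetric $8\times8$ matrix, linear in $v$, with $J(v)^2=-|v|^2I_8$. The map
$$G(u,v)=\Sigma(u)\otimes I_8+I_N\otimes J(v)$$
is odd and satisfies $G^{\mathsf T}G=(|u|^2+|v|^2)I_{8N}$. Restricting it to $\mathbb S^{\kappa+6}$ shows that $2^{\varphi(\kappa+6)}$ divides $8N$. Hence $\nu(\kappa)$ divides $N$. ∎
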